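# DENSITY ESTIMATION FROM $k$-WISE INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Over Besov classes, wavelet thresholding can estimate a density at a faster rate than any linear method. We ask how much independence this advantage requires. Assuming only that any $k$ observations are independent, we find the minimax rate over balls of $B_{\sigma pq}$ for $L_{p'}$ error, $p\le p'\le\infty$. The bounds match up to constants, except in two boundary cases where a logarithmic gap remains. For even $k=p'$, no estimator improves on the linear rate. For quadratic error, the classical nonlinear rate returns at $k=4$. In the sparse case it returns only when $k$ is at least of order $\log n$. One soft threshold estimator attains these rates for all $k$ and $p'$. We also find the price of adaptation, which is polynomial.

*Key words and phrases.* Besov spaces, density estimation, limited independence, linear estimators, minimax rates, wavelet thresholding.

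## 1. Introduction

The statistical case for wavelet thresholding rests largely on a gap between two rates. Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ in a ball of $B_{\sigma pq}$, measure error in $L_{p'}$, and put $\sigma'=\sigma-1/p+1/p'$. Donoho, Johnstone, Kerkyacharian and Picard (1996), hereafter DJKP, showed that the best exponents of $1/n$ for linear and for arbitrary estimators are, respectively,

$$\frac{\sigma'}{1+2\sigma'}\qquad\text{and}\qquad\min\Big(\frac{\sigma}{1+2\sigma},\ \frac{\sigma'}{1+2\sigma-2/p}\Big).\tag{1}$$

The two halves of their analysis use independence differently. If $p'$ is an even integer, the risk $E\|\hat f-f\|_{p'}^{p'}$ of a linear estimator involves only $p'$ observations at a time. Thresholding is analyzed through large deviations, which involve the whole sample. Is this a feature of the proof, or is the gap in (1) produced by independence of high order?

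To decide, suppose only that any $k$ of the observations are i.i.d. with density $f$. Such samples are familiar in simulation. For example, if $U_0,\dots,U_{k-1}$ are independent uniforms, the fractional parts of $U_0+iU_1+\dots+i^{k-1}U_{k-1}$, $i\le n$, are $k$-wise independent. Write $\mathcal P_k(f)$ for the set of admissible joint laws, and let $\mathcal P_\infty(f)$ contain only the product law $P_f^n$. For fixed $1\le u<\infty$, set

$$R_k(\hat f;\mathcal F)=\sup_{f\in\mathcal F}\ \sup_{P\in\mathcal P_k(f)}\big(E_P\|\hat f-f\|_{p'}^u\big)^{1/u},\qquad R_{n,k}(\mathcal F)=\inf_{\hat f}R_k(\hat f;\mathcal F).$$

DJKP take $u=p'$, or $u=1$ when $p'=\infty$. We show that for even $k\ge u$ the minimax exponent is

$$\alpha_k=\min\Big(\frac{\sigma}{1+2\sigma},\ \frac{\sigma'}{1+2\sigma-2/p+2/k}\Big),\tag{2}$$

and that passing from $k$ to $k+1$ changes nothing. Thus the two exponents in (1) are the cases $k=p'$ and $k=\infty$ of a single formula. In particular, the linear rate is itself a minimax rate over *all* estimators.

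Earlier work on wavelet density estimation from dependent data assumes that dependence decays along the sequence; see Tribouley and Viennet (1998) and Gannaz and Wintenberger (2010). The closest work to our upper bound is Averkamp and Houdré (2005), who study thresholding in regression when the noise has finitely many moments. There, median filtering can repair the effect of heavy tails, whereas the loss described by (2) cannot be repaired. Limited independence has been studied extensively for Boolean functions; see Benjamini, Gurel-Gurevich and Peled (2012). We know of no earlier determination of its effect on minimax density estimation.

Section 3 gives a strong form of the case $k=p'$: every estimator is matched, up to constants, by one linear estimator on all Besov balls at once. Section 4 proves the lower bounds. They require dependence at only one density, and all the alternatives are sampled i.i.d. Section 5 gives the matching threshold estimator, and Section 6 treats adaptation. The construction behind the lower bounds is in the Appendix.

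## 2. Besov spaces and limited independence

### 2.1. Wavelets and Besov balls

Throughout, $1\le p\le p'\le\infty$, $1\le q\le\infty$ and $\sigma>1/p$. Take an orthonormal basis $\psi_{jl}=2^{j/2}\psi(2^j\cdot-l)$, $j\ge0$, of compactly supported wavelets with regularity greater than $\sigma$. The translates of the scaling function are counted among the functions of level $0$. Let $\beta_j$ and $\hat\beta_j$ be the vectors with entries $\beta_{jl}=\int f\psi_{jl}$ and $\hat\beta_{jl}=n^{-1}\sum_i\psi_{jl}(X_i)$. With $\bar\sigma=\sigma+1/2-1/p$, define

$$\|f\|_{\sigma pq}=\big\|(2^{j\bar\sigma}\|\beta_j\|_p)_{j\ge0}\big\|_q .$$

Let $\mathcal D$ be the set of densities supported in $[-T,T]$ with $\|f\|_{\sigma pq}\le M$. Call $g\in\mathcal D$ *interior* if $\|g\|_{\sigma pq}<M$. We assume that an interior point exists.

We use the standard inequality [DJKP, Lemma 1]

$$\Big\|\sum_l v_l\psi_{jl}\Big\|_{p'}\le C2^{j(1/2-1/p')}\|v\|_{p'}.\tag{3}$$

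For $f\in\mathcal D$ we have $\|\beta_j\|_p\le M_j:=M2^{-j\bar\sigma}$, so level $j$ of $f$ has $L_{p'}$ norm at most $C2^{-j\sigma'}$. Taking $p'=\infty$ shows that the members of $\mathcal D$ are continuous and uniformly bounded. Only $O(2^j)$ wavelets of level $j$ meet $[-T,T]$.

Constants $c,C$ never depend on $n$ or on the estimator. They may depend on $k$ unless we say otherwise, and $n$ is taken sufficiently large. We write $2^j\simeq x$ for $2^j\le x<2^{j+1}$. **From now on, $k\ge2$ is even.**

### 2.2. Moment bounds

Expanding the power shows that $E_P(\hat\beta_{jl}-\beta_{jl})^k$ is the same for all $P\in\mathcal P_k(f)$. By Bernstein's inequality for i.i.d. samples, its $k$th root is at most $C(\sqrt{k/n}+k2^{j/2}/n)$. Hence the noise levels $\tau_j=2^{-j/k}\|\hat\beta_j-\beta_j\|_k$ satisfy

$$E_P\,\tau_j^k\le\big(C_1\sqrt{k/n}\big)^k\qquad\text{if }k2^j\le n,\tag{4}$$

with $C_1$ independent of $k$. If $C_1$ may depend on $k$, then (4) holds for all $2^j\le2n$.

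### 2.3. Exponents

Put

$$s=\bar\sigma+1/k,\qquad a_k=\sigma'/(2s),\qquad a_\infty=\sigma'/(2\bar\sigma),$$

so that $a_k$ is the second entry in (2). DJKP separate the dense and sparse cases by the sign of $\varepsilon=\sigma p-(p'-p)/2$. We set $\varepsilon=-\infty$ if $p'=\infty$. Define

$$k_*=\sigma pp'/\varepsilon\quad\text{if }\varepsilon>0,\qquad k_*=\infty\quad\text{otherwise}.$$

Then $k_*\ge p'$. Cross-multiplication shows that the three numbers

$$\frac{\sigma}{1+2\sigma}-a_k,\qquad\Big(\sigma+\frac12\Big)\Big(\frac1p-\frac1{p'}\Big)-\sigma\Big(\frac1p-\frac1k\Big),\qquad k_*-k\tag{5}$$

have the same sign.

## 3. Linear estimators

Let $\mathrm{LW}_j=\sum_{i\le j}\sum_l\hat\beta_{il}\psi_{il}$ be the projection estimator. When $p'=u=k$, (3), (4) and Minkowski's inequality give

$$R_k(\mathrm{LW}_j;\mathcal D)\le C\big\{(2^j/n)^{1/2}+2^{-j\sigma'}\big\},\qquad 2^j\le 2n.\tag{6}$$

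The first theorem shows that no other estimator has a better profile of risks.

**THEOREM 1.** *Let $p'=u=k$, and fix a density $g$. Given any estimator $\hat f$, put $\rho=R_{k+1}(\hat f;\{g\})$, and let $j\ge0$ be the least integer with $2^j\ge n\min(\rho,1)^2$. Then, for every ball $\mathcal D$ having $g$ as an interior point,*

$$R_k(\mathrm{LW}_j;\mathcal D)\le C\{\rho+R_\infty(\hat f;\mathcal D)\}\le 2C\,R_{k+1}(\hat f;\mathcal D).$$

REMARKS.

1. The level $j$ does not depend on $\mathcal D$. At this order of independence, nonlinearity yields neither a faster rate nor any gain from adapting to smoothness.
2. The term $R_\infty$ is a risk under i.i.d. sampling. An estimator that is protected against limited independence at one density therefore gives up its advantage even on fully independent data.

The proof uses Theorem 2 and is given in Section A.3.

## 4. Lower bounds

The next proposition, proved in the Appendix, provides a $(k+1)$-wise independent sample from $g$ that imitates an i.i.d. sample from a density with a spike at a random location.

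**PROPOSITION 1.** *Let $g$ be interior. There are $j_0$ and $c_1\in(0,1)$, independent of $k$, with the following property. For $j\ge j_0$ there is a set $K_j$ of $N\ge c_12^j$ indices whose wavelets have disjoint supports, contained in a fixed interval on which $g\ge c_0>0$. If $0<t\le c_12^{-j/2}$, each $f_l=g+t\psi_{jl}$, $l\in K_j$, is a density. Moreover, there are events $G_l$ with $P^n_{f_l}(G_l)\ge1/2$ and a law $P\in\mathcal P_{k+1}(g)$ such that*

$$P(\cdot)\ge\frac{w}{6N}\sum_{l\in K_j}P_{f_l}^n(\,\cdot\cap G_l),\qquad w=\min\Big\{1,\ c_12^j\Big(\frac{c_1k}{k+nt^2}\Big)^{k/2}\Big\}.\tag{7}$$

**THEOREM 2.** *Let $g$ be interior and let $\hat f$ be any estimator.*

(a) *There is $c>0$ such that, if $0<d\le c$ and $R_\infty(\hat f;\mathcal D)\le d$, then some $P\in\mathcal P_{k+1}(g)$ satisfies*

$$P\{\|\hat f-g\|_{p'}\ge d\}\ge c\min\big\{1,\ (n^{-a_k}/d)^{k/(2a_k)}\big\}.$$

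(b) *We have*

$$R_\infty(\hat f;\mathcal D)+R_{k+1}(\hat f;\{g\})\ge c\big(n^{-\alpha_k}+n^{-k/(2u)}\big).$$

(c) *For $k\le\log n$, the left side of* (b) *is at least $c(k/n)^{a_k}$, with $c$ independent of $k$.*

PROOF. In Proposition 1 take $t=t_j=c_22^{-j\bar\sigma}$, where $c_2=\min(c_1,M-\|g\|_{\sigma pq})$. This is allowed because $\bar\sigma>1/2$. Write $w_j$ for the resulting weight. Then $f_l\in\mathcal D$ and $\|f_l-g\|_{p'}=d_j:=c_32^{-j\sigma'}$.

Suppose that $R_\infty(\hat f;\mathcal D)\le d_j/8$. By Markov's inequality, the event $\{\|\hat f-f_l\|_{p'}\le d_j/2\}\cap G_l$ has $P^n_{f_l}$-probability at least $1/4$. On this event $\|\hat f-g\|_{p'}\ge d_j/2$. So (7) gives

$$R_\infty(\hat f;\mathcal D)\le d_j/8\quad\Longrightarrow\quad P\{\|\hat f-g\|_{p'}\ge d_j/2\}\ge w_j/24.\tag{8}$$

(a) Take the largest $j$ with $d_j\ge8d$. If $c$ is small, then $j\ge j_0$. Since $2^{-j\sigma'}\asymp d$, we have $2^{js}\asymp d^{-1/(2a_k)}$. Also $w_j\ge c\min\{1,(2^{js}/\sqrt n)^k\}$. Now apply (8).

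Before continuing, recall the i.i.d. bounds

$$R_\infty(\hat f;\mathcal D)\ge cn^{-\sigma/(1+2\sigma)},\qquad R_\infty(\hat f;\mathcal D)\ge c(\log n/n)^{a_\infty}.\tag{9}$$

These are the bounds in Theorem 2 of DJKP, and we check them for our class.

For the first, take $2^j\simeq n^{1/(1+2\sigma)}$. The densities $g+cn^{-1/2}\sum_{K_j}\pm\psi_{jl}$ belong to $\mathcal D$ for small $c$. Neighbors have squared Hellinger distance $O(1/n)$ and $L_1$ distance of order $(n2^j)^{-1/2}$. Assouad's lemma gives the bound in $L_1[-T,T]$, and hence in $L_{p'}$.

For the second, take the least $j$ with $2^{2j\bar\sigma}\ge Cn/\log n$. The $\chi^2$ divergence of $N^{-1}\sum_lP^n_{f_l}$ from $P_g^n$ is at most $N^{-1}\exp(nt_j^2/c_0)$, which is at most $1$ for large $C$. The total variation distance is then at most $1/2$, so the risk is at least $cd_j$.

(b) Apply (a) with $d=cn^{-a_k}$, and again with $d=c$. In each case, either $R_\infty(\hat f;\mathcal D)>d$ or the conclusion of (a) holds. This yields the lower bounds $cn^{-a_k}$ and $cn^{-k/(2u)}$. Combine them with the first bound in (9).

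(c) Let $\Lambda=2/c_1$ and take the least $j$ with $2^{js}\ge\Lambda\sqrt{n/k}$. Uniformly in $k\le\log n$, we have $j\ge c\log n$ and $d_j\ge c(k/n)^{a_k}$. Since $nt_j^2/k\le2^{2j/k}\Lambda^{-2}$, the second entry in the definition of $w_j$ is at least

$$c_1\Big(\frac{c_1}{2^{-2j/k}+\Lambda^{-2}}\Big)^{k/2}.$$

If $k\le c_4\log n$ with $c_4$ small, then $2^{-j/k}\le c_1/2$ and this expression is at least $1$. Thus $w_j=1$, and (8) gives the claim.

If $c_4\log n<k\le\log n$, then $(k/n)^{a_k}\asymp(\log n/n)^{a_\infty}$, because $0\le a_\infty-a_k\le C/k$. The claim then follows from (9). □

## 5. Threshold wavelet estimators

Let $\delta_s(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$, applied coordinatewise. At each level we use the smallest threshold that brings the coefficients within twice their prior radius:

$$\hat\lambda_j=\min\{\lambda\ge0:\|\delta_s(\hat\beta_j,\lambda)\|_p\le2M_j\},$$

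$$\mathrm{SW}=\sum_{j\le J}\sum_l\delta_s(\hat\beta_{jl},\hat\lambda_j)\psi_{jl},\qquad 2^J\simeq n/\log n.$$

This estimator uses $\sigma$, $p$ and $M$, but not $k$, $p'$ or $u$.

**THEOREM 3.** (a) *If $k\ne k_*$, then for all $f\in\mathcal D$, $P\in\mathcal P_k(f)$ and $d>0$,*

$$P\{\|\mathrm{SW}-f\|_{p'}>d\}\le\big(C(k/n)^{\alpha_k}/d\big)^{k/(2\alpha_k)}.\tag{10}$$

*When $\varepsilon<0$, one constant $C$ serves for all $k\le\log n$.*

(b) *For fixed $k$,*

$$R_{n,k+1}(\mathcal D)\asymp R_{n,k}(\mathcal D)\asymp R_k(\mathrm{SW};\mathcal D)\asymp n^{-\alpha_k}+n^{-k/(2u)},$$

*except that, if $k=k_*$ or $k=2u\alpha_k$, the upper bound carries an additional factor $\log n$.*

(c) *Let $\varepsilon<0$. Uniformly in $k\ge u$, the three risks in* (b) *are of order*

$$(k/n)^{a_k}\quad\text{if }k\le\log n,\qquad\qquad(\log n/n)^{a_\infty}\quad\text{if }k>\log n.$$

REMARKS.

1. The term $n^{-k/(2u)}$ comes from rare failures of the whole sample. It is negligible when $k\ge u$.
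2. Let $\varepsilon>0$ and $u=p'$. The i.i.d. rate holds for even $k>k_*$, and a power of $n$ is lost for even $k<k_*$. So $\sigma pp'/\varepsilon$ is the order of independence that the dense rate requires.
3. For $p'=u=2$ and $p<2$, we have $2<k_*<4$. Pairwise and three-wise independence give exactly the linear rate. Four-wise independence gives exactly the nonlinear rate.
4. For $\varepsilon<0$ and $u\le k\le\log n$, the ratio to the i.i.d. rate is of order $(k/\log n)^{a_\infty}(n/k)^{a_\infty-a_k}$. Since $a_\infty-a_k\asymp1/k$, this ratio is bounded if and only if $\log n=O(k)$.
5. We have not determined the correct power of $\log n$ in the two boundary cases of (b).

### 5.1. Proof of Theorem 3

We bound the error deterministically in terms of the noise, as in the optimal recovery argument of Donoho, Johnstone, Kerkyacharian and Picard (1995). Here the noise is measured in $\ell_k$ in place of $\ell_\infty$.

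#### 5.1.1. Preliminaries

**LEMMA 1.** *Let $y=\theta+z$ be finite vectors with $\|\theta\|_p\le A$, where $A>0$. Let $\lambda\ge0$ be least such that $\|\delta_s(y,\lambda)\|_p\le2A$, and put $v=\delta_s(y,\lambda)-\theta$. Then $\|v\|_p\le3A$, and $\|v\|_b\le3\|z\|_b$ for every $b\in[p,\infty]$.*

PROOF. The first claim is the triangle inequality. If $\lambda=0$, then $v=z$. Otherwise $\|\delta_s(y,\lambda)\|_p=2A$. Since $|\delta_s(y_i,\lambda)|\le|\theta_i|+(|z_i|-\lambda)_+$, it follows that

$$A\le\|(|z|-\lambda)_+\|_p.$$

In particular $\lambda\le\|z\|_\infty$, and $\lambda^{b-p}A^p\le\|z\|_b^b$ for finite $b\ge p$. Now

$$|v_i|\le|z_i|+\min(|y_i|,\lambda)\le2|z_i|+\min(|\theta_i|,\lambda).$$

This settles $b=\infty$. For finite $b$, use $\sum_i\min(|\theta_i|,\lambda)^b\le\lambda^{b-p}A^p$. □

*Error at one level.* Let $v_j$ be the coefficient error of SW at level $j\le J$, and put $e_j=2^{j(1/2-1/p')}\|v_j\|_{p'}$. By (3) and Lemma 1,

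$$\|\mathrm{SW}-f\|_{p'}\le C\sum_{j\le J}e_j+C2^{-J\sigma'},\qquad e_j\le C2^{-j\sigma'}.\tag{11}$$

In particular the loss is bounded. Also $2^{-J\sigma'}\le Cn^{-a_\infty}\le Cn^{-\alpha_k}$, because $a_\infty<\sigma'$.

Define $\vartheta=1$ if $k\le p'$, and $\vartheta=(1/p-1/p')/(1/p-1/k)$ if $k>p'$. In the first case $\|v_j\|_{p'}\le3\|\hat\beta_j-\beta_j\|_k$. In the second, $\|v_j\|_{p'}\le\|v_j\|_p^{1-\vartheta}\|v_j\|_k^\vartheta$, and Lemma 1 bounds both factors. In either case,

$$e_j\le C\tau_j^\vartheta2^{j\omega},\qquad\omega=\vartheta s-\sigma'.\tag{12}$$

If $k>p'$, Lemma 1 with $b=p'$ and Hölder's inequality also give

$$e_j\le C\tau_j2^{j/2}.\tag{13}$$

The constants in (11)–(13) do not depend on $k$.

*The least favorable level.* If $k\le p'$, then $\omega\ge1/2$ and $\alpha_k=a_k$. If $k>p'$, then $\omega=\vartheta(\sigma+1/2)-\sigma$, which by (5) has the sign of $k_*-k$. Set

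$$\Phi_j(\tau)=\begin{cases}\min(\tau^\vartheta2^{j\omega},\,2^{-j\sigma'}),&\omega\ge0,\\ \min(\tau2^{j/2},\,\tau^\vartheta2^{j\omega}),&\omega<0.\end{cases}$$

Then $e_j\le C\Phi_j(\tau_j)$. The function $\Phi_j$ is nondecreasing, and $\Phi_j(x\tau)\le x\Phi_j(\tau)$ for $x\ge1$.

Define the real number $j_*(\tau)$ by $2^{j_*s}=1/\tau$ if $\omega\ge0$, and by $2^{j_*(\sigma+1/2)}=1/\tau$ if $\omega<0$. At $j=j_*$, both entries of the minimum equal $\tau^{2\alpha_k}$. Therefore

$$\Phi_j(\tau)\le\tau^{2\alpha_k}2^{-\eta|j-j_*(\tau)|},\qquad\eta=\min(1/2,\sigma',|\omega|).\tag{14}$$

We have $\eta>0$ when $k\ne k_*$. If $\varepsilon<0$, then $\eta$ is bounded below uniformly in $k$. Indeed, for $k>p'$ we have $\vartheta\ge1-p/p'$, and hence $\omega\ge-\varepsilon/p'$.

#### 5.1.2. Completion of the proof

(a) Fix $x\ge1$, and put $\tau=xC_1\sqrt{k/n}$, $j_*=j_*(\tau)$ and $H=2/(1-2^{-\eta})$. By (4) and Markov's inequality, the event

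$$\tau_j\le H\tau2^{\eta|j-j_*|/2}\quad\text{for all }j\le J$$

fails with probability at most $(Hx)^{-k}\sum_j2^{-\eta|j-j_*|}\le x^{-k}$. On this event, (14) gives $e_j\le CH\tau^{2\alpha_k}2^{-\eta|j-j_*|/2}$. By (11), the loss is then at most $Cx^{2\alpha_k}(k/n)^{\alpha_k}$. This proves (10).

(b) Integrate (10), recalling that the loss is bounded. The risk is at most $Cn^{-\alpha_k}$ if $k>2u\alpha_k$, and at most $Cn^{-k/(2u)}$ if $k<2u\alpha_k$.

In the boundary cases, put $\bar\alpha=\min(\alpha_k,k/(2u))$. By (11) and (14),

$$e_j\le C\min(1,\tau_j^{2\alpha_k})\le C\tau_j^{2\bar\alpha}.$$

Since $2\bar\alpha u\le k$, (4) gives $(Ee_j^u)^{1/u}\le Cn^{-\bar\alpha}$. Summing over the $O(\log n)$ levels gives the upper bound. The lower bound is Theorem 2(b).

(c) For $u\le k\le\log n$ we have $2u\alpha_k/k\le2\sigma/(1+2\sigma)<1$. Hence (10) integrates to $C(k/n)^{a_k}$ uniformly in $k$, and Theorem 2(c) matches this. For larger $k$, use monotonicity in $k$ and (9). □

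## 6. Adaptation results

For i.i.d. data, DJKP showed that adapting to unknown smoothness costs at most a logarithmic factor. Their estimator ATW applies hard thresholds $K\sqrt{j/n}$ up to a level with $2^j\asymp n/\log n$. No fixed order of independence gives it a polynomial rate.

**PROPOSITION 2.** *Let $u=p'<\infty$ and $K>0$. For every interior $g$,*

$$R_k(\mathrm{ATW};\{g\})\ge c(\log n)^{-k/(2p')}.$$

This is proved in Section A.2. The next theorem shows what the best possible estimator can do when $k<k_*$.

**THEOREM 4.** *Suppose that $2u\alpha_k<k<k_*$, and put $\nu=k/(2u\alpha_k)-1$. Let $\mathcal F$ be any subset of $\mathcal D$ that contains an interior point $g$. There are $c,C>0$ such that the following hold for $1\le L\le cn^{\alpha_k}$.*

(a) *If $R_\infty(\hat f;\mathcal D)\le Ln^{-\alpha_k}$, then*

$$R_k(\hat f;\mathcal F)\ge c\{R_{n,k}(\mathcal F)+L^{-\nu}n^{-\alpha_k}\}.$$

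(b) *Some estimator satisfies $R_k(\hat f;\mathcal D)\le CLn^{-\alpha_k}$ and*

$$R_k(\hat f;\mathcal F)\le C\{R_{n,k}(\mathcal F)+L^{-\nu}n^{-\alpha_k}\}.$$

REMARK. Take $\mathcal F=\{g\}$ and let $L$ be a power of $\log n$. An estimator that is nearly minimax on $\mathcal D$ then gains no power of $n$ at any interior density, however smooth. Part (a) is a constrained risk inequality of the kind introduced by Brown and Low (1996). Part (b) uses the comparison rule of Lepskii (1990).

PROOF. Here $\alpha_k=a_k$. Put $d=Ln^{-\alpha_k}$. By Theorem 2(a),

$$R_k(\hat f;\{g\})\ge cdL^{-k/(2u\alpha_k)}=cL^{-\nu}n^{-\alpha_k}.$$

Since also $R_k(\hat f;\mathcal F)\ge R_{n,k}(\mathcal F)$, this proves (a).

For (b), choose $\hat f_0$ with $R_k(\hat f_0;\mathcal F)\le R_{n,k}(\mathcal F)+L^{-\nu}n^{-\alpha_k}$. Let $\hat f=\hat f_0$ if $\|\hat f_0-\mathrm{SW}\|_{p'}\le d$, and let $\hat f=\mathrm{SW}$ otherwise. Write $Y=\|\mathrm{SW}-f\|_{p'}$. The loss of $\hat f$ is at most $Y+d$, which gives the first bound.

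If SW is selected and $Y\le d/2$, then $Y\le\|\hat f_0-f\|_{p'}$. So the loss is also at most $\|\hat f_0-f\|_{p'}+YI\{Y>d/2\}$. By (10), $EY^uI\{Y>d/2\}\le Cd^uL^{-k/(2\alpha_k)}$, which gives the second bound. □

## APPENDIX

### A.1. Hiding a biased block among uniform signs

Call a law on $\{-1,1\}^n$ *$k$-wise uniform* if $x_S=\prod_{i\in S}x_i$ has mean zero whenever $1\le|S|\le k$. Let $V$ be the space of polynomials $\Pi=\sum_{|S|\le k}\Pi_Sx_S$, and let $E$ denote uniform expectation. We need two known facts.

- **(F1)** A linear functional on $V$ that is nonnegative on all pointwise nonnegative $\Pi$ is integration against a nonnegative measure on the cube. This is Farkas' lemma.
- **(F2)** For $\Pi\in V$, we have $(\sum_S\Pi_S^2)^{1/2}\le e^kE|\Pi|$ [O'Donnell (2014), Theorem 9.22].

**LEMMA 2.** *Let $B_1,\dots,B_N$ be disjoint subsets of $\{1,\dots,n\}$, each of size at most $m$. Let $0\le\gamma\le1$, and let $U_l$ be the law of independent signs with mean $\gamma$ on $B_l$ and mean $0$ elsewhere. Put $v=k+m\gamma^2$. If*

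$$0<\delta\le\min\big\{1/N,\ (k/(81v))^{k/2}\big\},$$

*then there is a $(k+1)$-wise uniform law $Q\ge(\delta/6)\sum_lU_l$.*

REMARK. O'Donnell and Zhao (2018) combined duality with (F2) to bound the distance to $k$-wise uniformity, and Step 1 below follows that argument. Applied directly to $N^{-1}\sum_lU_l$, it hides this mixture with constant weight only when $N$ is of order $v^k$. Step 2 reduces the requirement to $v^{k/2}$, which is what the exponent (2) needs.

PROOF. Put $D=(e^3v/k)^{k/2}\ge1$. Since $4e^3<81$, we have $\delta\le2^{-k}/D$. If $B$ is a union of $b\ge1$ blocks, then

$$\sum_{S\subset B,\ |S|\le k}\gamma^{2|S|}\le\sum_{i\le k}\frac{(bv)^i}{i!}\le\Big(\frac{ebv}{k}\Big)^k=e^{-2k}D^2b^k.\tag{15}$$

*Step 1: one block.* Let $\Pi\in V$ be nonnegative and depend only on the signs in $B_l$. Cauchy–Schwarz, (F2) and (15) give

$$E_{U_l}\Pi=\sum_S\Pi_S\gamma^{|S|}\le D\,E\Pi.$$

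Hence $\Pi\mapsto(1+\delta)E\Pi-\delta E_{U_l}\Pi$ is nonnegative on such polynomials, and it maps $1$ to $1$. By (F1), there is a probability $\Gamma_l$ on $\{-1,1\}^{B_l}$ with

$$E_{\Gamma_l}x_S=-\delta\gamma^{|S|},\qquad S\subset B_l,\quad1\le|S|\le k.\tag{16}$$

This step has not used $\delta\le1/N$.

*Step 2: all blocks.* Let $\Pi\in V$ be nonnegative with $E\Pi=1$. Integrate it against the product of the $\Gamma_l$, with uniform signs outside the blocks. Writing $b(S)$ for the number of blocks that meet $S$, we obtain

$$0\le\sum_{S\subset\bigcup B_l}\Pi_S(-\delta)^{b(S)}\gamma^{|S|}=1-\delta\sum_l(E_{U_l}\Pi-1)+\Delta,$$

where $\Delta$ collects the terms with $b(S)\ge2$. By Cauchy–Schwarz, (F2), (15) and $N\delta\le1$,

$$\Delta^2\le\sum_{b\ge2}\frac{N^b}{b!}\,\delta^{2b}D^2b^k\le\sum_{b\ge2}\frac{\delta^bD^2b^k}{b!}\le\sum_{b\ge2}\frac{(b2^{-b})^k}{b!}\le1.$$

It follows that $\delta\sum_lE_{U_l}\Pi\le3$.

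By (F1), the functional $E-(\delta/3)\sum_lE_{U_l}$ is therefore represented on $V$ by a nonnegative measure. Adding $(\delta/3)\sum_lU_l$ to that measure gives a $k$-wise uniform law $Q'\ge(\delta/3)\sum_lU_l$.

*Step 3: one more order.* Let $Q$ be the average of $Q'$ and its image under $x\mapsto-x$. This standard symmetrization preserves the moments of even order and makes those of odd order vanish. Since $k$ is even, $Q$ is $(k+1)$-wise uniform, and $Q\ge Q'/2$. □

### A.2. From signs to samples

PROOF OF PROPOSITION 1. By continuity, $g\ge c_0>0$ on some interval. For large $j$, this interval contains $N\asymp2^j$ disjoint intervals $I_l$, $l\in K_j$, of length $O(2^{-j})$, with $\psi_{jl}$ supported in $I_l$. Put $\pi_l=\int_{I_l}g$ and $\kappa=c_0/\|\psi\|_\infty$. Since $\int\psi=0$, the functions

$$h_{l,\pm}=\big(g1_{I_l}\pm\kappa2^{-j/2}\psi_{jl}\big)/\pi_l$$

are densities. Treat the complement of the $I_l$ as one more cell, on which both $h_\pm$ equal the normalized restriction of $g$. Generate a sample in three stages:

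1. Draw i.i.d. cell labels $L_1,\dots,L_n$, with the probabilities that $g$ assigns to the cells.
2. Given the labels, draw signs $\xi_1,\dots,\xi_n$.
3. Given labels and signs, draw the $X_i$ independently from $h_{L_i,\xi_i}$.

Let $B_l=\{i:L_i=l\}$ and $\gamma=t2^{j/2}/\kappa$. Then $\gamma\le1$ if $c_1\le\kappa$. If stage 2 uses $U_l$, the pairs $(L_i,\xi_i)$ are i.i.d., and the sample has law $P^n_{f_l}$.

Put $m=2n\max_{l\in K_j}\pi_l$, and let $G_l$ be the event that at most $m$ observations fall in $I_l$. Markov's inequality gives $P^n_{f_l}(G_l)\ge1/2$. Since $m\gamma^2\le Cnt^2$, the number $\delta=w/N$ satisfies the condition of Lemma 2 when $c_1$ is small enough, independently of $k$.

For each configuration of labels, replace the blocks of size greater than $m$ by empty sets, and use the law $Q$ of Lemma 2 in stage 2. Call the resulting law of the sample $P$. Conditionally on all the labels, any $k+1$ signs are independent and uniform. Hence any $k+1$ observations are i.i.d. with density $g$, that is, $P\in\mathcal P_{k+1}(g)$. Finally,

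$$Q\ge(\delta/6)\sum_lI\{|B_l|\le m\}\,U_l .$$

Integrating over stages 1 and 3 gives (7). □

PROOF OF PROPOSITION 2. Take $2^j\simeq cn/\log n$ and $t=2K\sqrt{j/n}$. For small $c$, ATW thresholds level $j$, and $t\le c_12^{-j/2}$. Note that $t\asymp2^{-j/2}$.

Use the construction above with $\delta=(k/(81v))^{k/2}\asymp(\log n)^{-k/2}$, but draw the signs independently across blocks. On a block of size at most $m$, use $(\Gamma_l+\delta U_l)/(1+\delta)$, with $U_l$ restricted to $B_l$. This law is $k$-wise uniform by (16). Elsewhere use uniform signs. The resulting law $P$ belongs to $\mathcal P_k(g)$.

Under $P_{f_l}^n$, the coefficient $\hat\beta_{jl}$ has mean $t+O(2^{-j\bar\sigma})=t+o(t)$ and standard deviation $o(t)$. Thus $\{\hat\beta_{jl}>3t/4\}\cap G_l$ has probability at least $1/3$. This event depends only on the observations in $I_l$, so its $P$-probability is at least $\delta/6$.

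On this event the coefficient is retained, and $\int(\mathrm{ATW}-g)\psi_{jl}\ge t/2$. Hölder's inequality then gives $\int_{I_l}|\mathrm{ATW}-g|^{p'}\ge c2^{-j}$. Summing over $l\in K_j$ yields $E_P\|\mathrm{ATW}-g\|_{p'}^{p'}\ge c\delta$. □

### A.3. Proof of Theorem 1

Here $\alpha_k=a_k=\sigma'/(1+2\sigma')$. Put $d=\rho+R_\infty(\hat f;\mathcal D)$, and assume that the constant $c$ of Theorem 2(a) is at most $1$. The right side of (6) is bounded, so we may suppose that $d\le c$.

Theorem 2(b) gives $d\ge c'n^{-a_k}$. The minimum with $1$ in Theorem 2(a) can therefore be dropped at the cost of a constant, and

$$\rho\ge cd\,(n^{-a_k}/d)^{1/(2a_k)}=cn^{-1/2}d^{-1/(2\sigma')}.$$

Since $2^j\ge n\rho^2$, this gives $2^{-j\sigma'}\le Cd$. Since $2^j\le1+2n\rho^2$, we also have $(2^j/n)^{1/2}\le n^{-1/2}+2\rho\le Cd$. Substitute both bounds in (6). □
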